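\documentclass[article]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\s}{\sigma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hL}{\hat\Lambda}
\newcommand{\qi}{q_{\rm in}}
\newcommand{\qe}{q_{\rm env}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\begin{document}

\title{A Short Proof of the Rivoire--Leibler Bounds on the Value of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Rivoire and Leibler showed that a noisy signal, sensed separately by each member of a population, can raise the growth rate by more than its mutual information with the environment. They introduced a generalized entropy and a generalized information to take the place of Shannon's. We derive their bounds from three elementary rules for comparing growth rates and one derivative. The setting is theirs: finitely many states, a stationary environment and memoryless channels. The rules do not depend on the form of the multiplication rates. They show that the generalized entropy and information, computed from the one-time distribution of the environment, bound the cost of uncertainty and the value of information whether or not types are inherited. An exact criterion for the generalized information to exceed the mutual information replaces the solution of particular models.
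\end{abstract}

\maketitle

\section{Introduction}

What a signal is worth to a growing population can be measured by the growth rate that it adds. For a gambler at a horse race, Kelly found this gain to be the mutual information between the signal and the winner~\cite{Kelly56}. For general returns the mutual information is an upper bound~\cite{BarronCover88}, and for correlated races the gain is a directed information~\cite{Permuter08}. In all these problems one agent reads one signal. Rivoire and Leibler~\cite{RL} gave each individual its own noisy sensor and found that the gain can then be larger. They defined a generalized entropy and a generalized information, compared them with Shannon's quantities, and presented them as limits on the cost of uncertainty and the value of information. Their paper does not label one statement as its main theorem. We take it to be this group of results (Secs.~VI and VII, Table~II and Appendices~D and E of~\cite{RL}).\\

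The existing derivations use several methods. In~\cite{RL}, the comparison with Shannon's quantities follows from Jensen's inequality, and a strict gain is exhibited by solving two constrained optimization problems. The bound on the cost is proved for independent environments by assigning a best type to each environmental state, with a separate coarse-graining argument when the assignment is not injective. The bound on the value is that of~\cite{BarronCover88} when the signal is common to all, and is stated without proof for individual sensors. Rivoire's review~\cite{Rivoire15} works with multiplication rates factorized through a transition matrix. Kobayashi and Sughiyama~\cite{KS17a,KS17b} use forward and retrospective probabilities of lineages. They prove that individual sensing is at least as good as common sensing, even for sensors with memory, and express the difference as a relative entropy. Their upper bounds use the same factorization, and measure the gain from a reference level that is itself an upper bound on growth without sensing.\\

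Our proof leaves the multiplication rates untouched and works on the vector of frequencies with which the signals are perceived in the population. If this vector is allowed to be unnormalized, the optimal growth rate obeys three rules. The bound on the cost then follows from one componentwise inequality between vectors, and the bound on the value from another. No assignment of types, coarse-graining, factorization, Lagrange multiplier or lineage probability is needed, and inheritance requires no further work. We are not aware of an earlier proof of these two bounds in this generality.\\

The remaining ingredients are known. The uses of Jensen's inequality for the weak comparisons, already as short as one could wish, are those of~\cite{RL,Rivoire15,KS17b}. The horse race calculation is that of~\cite{Kelly56,Permuter08,RL}, and the derivative is the usual condition for a log-optimal portfolio~\cite{BellCover88,CoverThomas91}. We prove all of them here. Sec.~\ref{sec:model} states the theorem, Sec.~\ref{sec:rules} gives the rules, and Secs.~\ref{sec:horse}--\ref{sec:f} apply them. The appendices contain the maladjustment bound, a solved example, and a counterexample to one reading of Table~II of~\cite{RL}.

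\section{Model}\label{sec:model}

All sets of states, types and signals are finite, and relations between random variables are meant almost surely. The environment $(X_t)_{t\geq0}$ is a stationary process with one-time distribution $p$. It emits a cue $X'_t$, shared by the population, from which an individual derives a signal $Y_t$. Given the environment, the pairs $(X'_t,Y_t)$ are independent, with distributions $\qe(x'|X_t)\,\qi(y|x')$. We write $(X,X',Y)$ for one such triple, and $q(y|x)=\sum_{x'}\qi(y|x')\qe(x'|x)$ for the composite channel. The identity channel is $\delta$, and $\eta$ is the channel with a single output.\\

{\bf Growth rate --} An individual with parental type $\s'$ and signal $y$ takes type $\s$ with probability $\pi(\s|\s',y)$, and then multiplies by $f(\s;X_t)\geq0$. We assume that every state $x$ has a type with $f(\s;x)>0$. The mean numbers of individuals satisfy
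\beq\label{eq:dyn}
\N_t(\s)=f(\s;X_t)\sum_{\s',y}\pi(\s|\s',y)\,S_t(y)\,\N_{t-1}(\s'),
\eeq
where $S_t(y)=\qi(y|X'_t)$. We take $\N_0(\s)=1$ and $|\N_t|=\sum_\s\N_t(\s)$. As in~\cite{RL}, the fitness of the strategy $\pi$ and the optimal fitness are
\beq\label{eq:Lambda}
\Lambda(\pi)=\lim_{T\to\infty}\frac1T\,\E\ln|\N_T|,\qquad \hL^{(\qe,\qi)}=\sup_\pi\Lambda(\pi).
\eeq
The limit exists in $[-\infty,\infty)$ by subadditivity, and is the same for any positive $\N_0$. The supremum is finite, since $f$ is bounded and the uniform strategy has finite fitness. The value of information and the cost of uncertainty are
\beq
V=\hL^{(\qe,\qi)}-\hL^{(\eta,\eta)},\qquad C=\hL^{(\delta,\delta)}-\hL^{(\qe,\qi)}.
\eeq

{\bf Three optional assumptions --} We keep the labels of~\cite{RL}:\\

\begin{tabular}{rl}
(A1) & No inheritance: all suprema are restricted to strategies of the form $\pi(\s|y)$;\\
(A2) & Common signal: $\qi=\delta$;\\
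(A3) & Horse race: the types are the states, $f(x;x)=f(x)>0$, and $f(\s;x)=0$ for $\s\neq x$.
\end{tabular}\\ \\

None of them is in force unless it is mentioned.\\

{\bf Generalized entropy and information --} Let each individual guess the environmental state from its signal, using a transition matrix $\rho(x|y)$. The fraction that guesses correctly is
\beq\label{eq:W}
W_\rho=\sum_y\rho(X|y)\,\qi(y|X')=\E\big[\rho(X|Y)\,\big|\,X,X'\big].
\eeq
The quantities of Rivoire and Leibler are, with the channels omitted from the notation,
\beq\label{eq:def}
H_p=-\max_\rho\,\E\ln W_\rho,\qquad I_p=H(X)-H_p.
\eeq
By compactness the maximum is attained at some $\hat\rho$. It is finite, as the uniform guess shows, so $W\equiv W_{\hat\rho}$ is positive.\\

{\bf Theorem --} {\it In the model above, the following statements hold.

\smallskip\noindent
{\rm (a)} Under {\rm (A1)} and {\rm (A3)}, $C=H_p$ and $V=I_p$. Under {\rm (A3)} with inheritance allowed,
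\beq\label{eq:cond}
C=\sum_z p(z)H_{p_z},\qquad V=\sum_z p(z)I_{p_z},\qquad\text{where }\ p_z(x)=\P(X_1=x|X_0=z).
\eeq
{\rm (b)} For every $f$, with or without {\rm (A1)},
\beq\label{eq:order}
\hL^{(q,\delta)}\leq\hL^{(\qe,\qi)}\leq\hL^{(\delta,q)}.
\eeq
{\rm (c)} We have $H(X|X')\leq H_p\leq H(X|Y)$, or equivalently
\beq\label{eq:sandwich}
I(X;Y)\leq I_p\leq I(X;X').
\eeq
Moreover, $I_p=I(X;Y)$ if and only if the posterior probability $B=\P_{X|Y}(X|Y)$ of the true state is a function of $(X,X')$. In particular, $I_p>I(X;Y)$ whenever $X$ and $Y$ are dependent and all entries of $\qi$ are positive.

\smallskip\noindent
{\rm (d)} For every $f$, with or without {\rm (A1)},
\beq\label{eq:bounds}
C\leq H_p,\qquad V\leq I_p.
\eeq
{\rm (e)} For every $f$, under {\rm (A1)}, a strategy $\pi'$ that is optimal for another environmental distribution $p'$ satisfies
\beq\label{eq:mal}
\hL^{(\qe,\qi)}-\Lambda(\pi')\leq D(p\|p')\equiv\sum_xp(x)\ln\frac{p(x)}{p'(x)}.
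\eeq}

\section{Comparison and optimization}\label{sec:rules}

{\bf Profiles --} Call a {\it profile} any non-negative vector $S$, indexed by a finite alphabet of signals, that is a function of $(X,X',Y)$. Its entries need not sum to one. Let $S_t$ be the same function of $(X_t,X'_t,Y_t)$, and let $L(S)$ be the optimal fitness defined by Eqs.~\eqref{eq:dyn} and \eqref{eq:Lambda}. Writing $\delta_y$ for the unit vector at $y$, and $1$ for the constant profile on a one-letter alphabet, the five growth rates of the theorem are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{c||c|c|c|c|c}
$S$ & $1$ & $\delta_Y$ & $\qi(\cdot|X')$ & $q(\cdot|X)$ & $\delta_X$\\
\hline
$L(S)$ & $\hL^{(\eta,\eta)}$ & $\hL^{(q,\delta)}$ & $\hL^{(\qe,\qi)}$ & $\hL^{(\delta,q)}$ & $\hL^{(\delta,\delta)}$
\end{tabular}
\end{center}

{\bf Three rules --} Write $(\rho S)(y)=\sum_{y'}\rho(y|y')S(y')$. With or without (A1), we have:\\

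\begin{tabular}{rl}
(R1) & $L(S)\leq L(S')$ if $S\leq\rho S'$ componentwise for some fixed transition matrix $\rho$;\\
(R2) & $L(gS)=L(S)+\E\ln g$ for every positive scalar function $g$ of $(X,X')$;\\
(R3) & $L(S)\leq L(\E[S|Z])$ for $Z=X$ and for $Z=(X,X')$.
\end{tabular}\\ \\

All three have the same source. By Eq.~\eqref{eq:dyn}, $|\N_T|$ is linear in each of $S_1,\dots,S_T$, with non-negative coefficients that depend only on the strategy and on $X_1,\dots,X_T$.

For (R1), given $\pi$, the strategy $\sum_y\pi(\s|\s',y)\rho(y|y')$ produces from $S'$ the population that $\pi$ produces from $\rho S'$. This is at least the population that $\pi$ produces from $S$. The new strategy satisfies (A1) if $\pi$ does.

For (R2), passing from $S$ to $gS$ multiplies $|\N_T|$ by $\prod_{t=1}^Tg(X_t,X'_t)$, whose expected logarithm is $T\,\E\ln g$.

For (R3), condition on $Z_1,\dots,Z_T$. The $S_t$ are then independent, with means $\E[S_t|Z_t]$, so the conditional mean of $|\N_T|$ is the population size for the profile $\E[S|Z]$. The rule follows from Jensen's inequality, $\E\ln|\N_T|\leq\E\ln\E\big[\,|\N_T|\;\big|\;Z_1,\dots,Z_T\big]$.\\

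{\bf One derivative --} For any $\rho$, the function $s\mapsto\E\ln\big((1-s)W+sW_\rho\big)$ on $[0,1)$ is largest at $s=0$, because $(1-s)\hat\rho+s\rho$ is a transition matrix. Its derivative at $0$ is therefore not positive:
\beq\label{eq:opt}
\E[W_\rho/W]\leq1.
\eeq
From now on, $S$ denotes the actual profile $\qi(\cdot|X')$.

\section{Horse races and inherited information}\label{sec:horse}

{\bf Without inheritance --} Under (A1) and (A3), a strategy is a guessing rule, and each step multiplies the population by a copy of $f(X)W_\pi$. Hence
\beq
L(S)=\E\ln f(X)-H_p,\qquad L(\delta_X)=\E\ln f(X),\qquad L(1)=\E\ln f(X)-H(X).
\eeq
The last identity uses Gibbs' inequality: among probability vectors $b$, $\E\ln b(X)$ is largest for $b=p$. Taking differences gives $C=H_p$ and $V=I_p$.\\

{\bf With inheritance --} Under (A3), all survivors of step $t-1$ have type $X_{t-1}$. Step $t\geq2$ therefore multiplies the population by $f(X_t)\sum_y\pi(X_t|X_{t-1},y)S_t(y)$. The size $|\N_1|$ lies between this expression at $t=1$ and a constant, so $\Lambda(\pi)$ is the expected logarithm of the expression. Condition on $X_{t-1}=z$ and optimize $\pi(\cdot|z,\cdot)$ separately for each $z$. This is the previous problem with $p_z$ in place of $p$, which gives Eq.~\eqref{eq:cond} and proves (a).

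\section{Individual sensing and mutual information}\label{sec:indiv}

{\bf Growth rates --} We have $\E[\delta_Y|X,X']=S$ and $\E[S|X]=q(\cdot|X)$. Part (b) is thus (R3) applied twice.\\

{\bf Entropies --} For each $x'$, the function $x\mapsto\sum_y\hat\rho(x|y)\qi(y|x')$ is a probability vector. Gibbs' inequality, given $X'$, yields $H_p\geq H(X|X')$. In the other direction, the guess $\rho=\P_{X|Y}$ has $W_\rho=\E[B|X,X']$, so
\beq\label{eq:jensen}
-H_p\geq\E\ln\E[B|X,X']\geq\E\ln B=-H(X|Y).
\eeq
This proves Eq.~\eqref{eq:sandwich}.\\

{\bf When the mutual information is exceeded --} By strict concavity, the second inequality in Eq.~\eqref{eq:jensen} is strict unless $B$ is a function of $(X,X')$. If it is such a function, then Eq.~\eqref{eq:W} gives
\beq
H(X|Y)-H_p=\E\ln\frac WB\leq\ln\E\,\frac WB=\ln\E\,\frac{\hat\rho(X|Y)}{B}\leq\ln\sum_{x,y}\P_Y(y)\hat\rho(x|y)=0,
\eeq
and so $I_p=I(X;Y)$. When all entries of $\qi$ are positive, every $y$ can accompany every possible pair $(x,x')$. The criterion then says that $\P_{X|Y}(x|y)$ does not depend on $y$, that is, $X$ and $Y$ are independent. This completes (c).\\

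{\bf Consequences --} If $X$ and $Y$ are independent, then $B=p(X)$ meets the criterion. Together with Eq.~\eqref{eq:sandwich}, this shows that $I_p=0$ exactly when $X$ and $Y$ are independent. For a horse race with inheritance, applying Eq.~\eqref{eq:sandwich} to each $p_z$ in Eq.~\eqref{eq:cond} gives
\beq\label{eq:directed}
I(X_1;Y_1|X_0)\leq V\leq I(X_1;X'_1|X_0)\leq I(X;X'),\qquad C=H(X_1|X_0)-V.
\eeq
The third inequality holds because $I(X_1;X'_1|X_0)=H(X'_1|X_0)-H(X'_1|X_1)$. In a Markov environment, $(X_t,X'_t,Y_t)$ is independent of the past given $X_{t-1}$. The two conditional informations are then the directed information rates $\mathcal I(Y\to X)$ and $\mathcal I(X'\to X)$ of~\cite{RL}. Under (A2) we have $Y=X'$, and Eqs.~\eqref{eq:sandwich} and \eqref{eq:directed} reduce to the formulas of~\cite{Kelly56,Permuter08}.

\section{General multiplication rates}\label{sec:f}

{\bf Cost of uncertainty --} The vector $\hat\rho S$ is non-negative, and its entry at $X$ is $W$. Thus $W\delta_X\leq\hat\rho S$, and (R2) and (R1) give
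\beq
L(\delta_X)-H_p=L(W\delta_X)\leq L(S).
\eeq
This is $C\leq H_p$. In words, each individual acts as if its guess were certain, and we count only those that guess correctly.\\

{\bf Value of information --} Put $g=W/p(X)$, so that $\E\ln g=I_p$, and let
\beq
r(y)=\max_{x:\,p(x)>0}\E\big[S(y)/g\,\big|\,X=x\big].
\eeq
Let $x_y$ attain this maximum, and let $\rho$ be the rule that guesses $x_y$ on seeing $y$. By Eq.~\eqref{eq:opt},
\beq\label{eq:r}
\sum_yr(y)=\sum_y\E\left[\frac{\mathbf 1\{X=x_y\}\,S(y)}{W}\right]=\E\,\frac{W_\rho}{W}\leq1.
\eeq
So $\E[S/g\,|X]$ is bounded componentwise by a fixed probability vector, which is a transition matrix applied to the profile $1$. The rules (R2), (R3) and (R1), in this order, give
\beq\label{eq:value}
L(S)-\E\ln g=L(S/g)\leq L\big(\E[S/g\,|X]\big)\leq L(1).
\eeq
This is $V\leq I_p$, and (d) is proved. In words, a population with no sensor can draw artificial signals from a fixed distribution and lose at most $I_p$ by doing so. That distribution depends neither on $f$ nor on the temporal correlations of the environment.\\

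{\bf Scope of the bounds --} In an i.i.d.\ environment $p_z=p$, so by (a) a horse race attains both bounds, with or without inheritance. No smaller bounds can therefore be expressed in terms of $p$, $\qe$ and $\qi$ alone. Table~II of~\cite{RL} uses the same symbols for the quantities in Eq.~\eqref{eq:def} and for their conditional versions in Eq.~\eqref{eq:cond}. For general $f$ they must be read as in Eq.~\eqref{eq:def}: appendix~\ref{app:counter} shows that both bounds fail under the other reading.

\section{Conclusion}

The size of the population is a positive multilinear function of the successive signal frequencies. This property yields the comparison between individual and common sensing and the bound on the cost of uncertainty. With one derivative, it also yields the bound on the value of information. The multiplication rates and the inheritance of types enter only through the coefficients of that function, which explains why they do not appear in the bounds.

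\appendix

\section{Proof of the maladjustment bound}\label{app:mal}

We prove (e) by the argument of~\cite{BarronCover88,CoverThomas91,RL}, using the derivative of Sec.~\ref{sec:rules} in place of Kuhn--Tucker multipliers. Under (A1), $\Lambda(\pi)=\E\ln U_\pi$, where $U_\pi=\sum_{\s,y}f(\s;X)\pi(\s|y)S(y)$ is linear in $\pi$. Let $\E'$ denote expectation when $X$ has distribution $p'$. Since $\pi'$ maximizes $\E'\ln U_\pi$, we have $U_{\pi'}>0$ under $p'$. The derivative that gave Eq.~\eqref{eq:opt} now gives $\E'[U_\pi/U_{\pi'}]\leq1$ for every $\pi$. We may assume $D(p\|p')<\infty$, so that $p'(x)>0$ whenever $p(x)>0$. Then
\beq
\Lambda(\pi)-\Lambda(\pi')-D(p\|p')=\E\ln\frac{p'(X)U_\pi}{p(X)U_{\pi'}}\leq\ln\E\,\frac{p'(X)U_\pi}{p(X)U_{\pi'}}\leq\ln\E'\,\frac{U_\pi}{U_{\pi'}}\leq0.
\eeq
The supremum over $\pi$ gives Eq.~\eqref{eq:mal}.

\section{A dual formula and a solvable model}\label{app:dual}

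This appendix is not needed for the theorem. Eq.~\eqref{eq:value} holds for every positive $g(X,X')$ such that $\E[S/g\,|X]$ is bounded by a fixed probability vector. Applied to a horse race under (A1), it gives $I_p\leq\E\ln g$ for all such $g$, and $g=W/p(X)$ achieves equality. When $\qe=\delta$, the condition reads $q(y|x)\leq g(x)r(y)$ for some probability vector $r$ and all $x$ with $p(x)>0$. Hence, with $0/0=0$,
\beq\label{eq:dual}
I_p=\min_r\sum_xp(x)\ln\max_y\frac{q(y|x)}{r(y)}\qquad(\qe=\delta).
\eeq
The right-hand side is the Augustin--Csisz\'ar information of order $\infty$, a member of the family whose order $1$ is the mutual information~\cite{Csiszar95}. Related variational formulas for this family are given in~\cite{Kamatsuka24}.\\

For example, take two states with $0<p(1)\leq1/2$ and a symmetric sensor with error probability $0<\varepsilon\leq1/2$. For $r(1)\in[\varepsilon,1-\varepsilon]$, the sum in Eq.~\eqref{eq:dual} equals $\ln(1-\varepsilon)-\sum_xp(x)\ln r(x)$, and it increases as $r(1)$ moves away from this interval. The minimum is thus at $r(1)=\max(p(1),\varepsilon)$, and
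\beq
I_p=\begin{cases}
H(X)+\ln(1-\varepsilon) & \text{if }\varepsilon\leq p(1),\\
p(1)\ln\big((1-\varepsilon)/\varepsilon\big) & \text{if }\varepsilon\geq p(1).
\end{cases}
\eeq
This agrees with Appendix~B of~\cite{RL}.

\section{A counterexample in a correlated environment}\label{app:counter}

Let the $e_t$ be independent fair bits and let $X_t=(e_t,e_{t+1})$, a stationary ergodic Markov chain. Take two types, with $f(\s;X_t)=2$ if $\s=e_t$ and $0$ otherwise. Assume (A2) and allow inheritance. Step $t\geq2$ multiplies the population by $2\pi(e_t|e_{t-1},Y_t)$, so by Gibbs' inequality the optimal growth rate is $\ln2-H(e_t|e_{t-1},Y_t)$. It equals $0$ with no signal and $\ln2$ with a perfect one.

If $Y_t=e_t$, then $V=\ln2$, although $I(X_t;Y_t|X_{t-1})=0$. If $Y_t=e_{t+1}$, then $C=\ln2$, although $H(X_t|X_{t-1},Y_t)=0$. By Eq.~\eqref{eq:directed}, these two zeros are the value and the cost for the horse race with inheritance on the same environment and channels. The quantities in Eq.~\eqref{eq:cond} therefore do not bound $V$ and $C$ for general $f$.

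The caption of Table~II of~\cite{RL} also prints $H(X_t|Y_t)\leq\mathcal H(X\|Y)$. The right-hand side is $H(X_t|X_{t-1},Y_t)$, so this inequality should be reversed.

\end{document}
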